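\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\title{A Short Analysis of Independent Learning in Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
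\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Yorulmaz, Ayd{\i}n and Ba\c{s}ar: in a general-sum Markov game of horizon $H$, self-play of \emph{layered} optimistic mirror descent has average regret $O(T^{-3/(3H+1)})$ against history-dependent deviations. The algorithm and its parameters are unchanged, and the constant is smaller. The proof is one backward recursion for a potential function. It needs no occupancy measures and no perturbation bound for multi-step $Q$-functions, and it exploits optimism only at the last layer. We also recover the quasi-polynomial guarantee for discounted games, and we derive the accompanying hardness result directly from the hardness of bimatrix games.
\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning concerns agents that pursue separate objectives in a common environment. Its usual model is the Markov game \citep{Shapley}, where the joint action determines both the current costs and the law of the next state. In the \emph{independent}, or \emph{radically uncoupled}, version of the problem, each player learns from her own feedback, with neither communication nor common random bits.

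In normal-form games, no-regret algorithms solve this problem, since their empirical play approaches a coarse correlated equilibrium (CCE) \citep{CBL}. In Markov games, small regret at each state is not enough. The probability that a deviation reaches a state depends on the opponents' policies, and these change during learning. \citet{YAB} overcame this obstacle by running optimistic online mirror descent (OOMD) at every state, with step sizes that grow geometrically from the first layer to the last. Their main theorem bounds the regret of this algorithm in every finite-horizon game.

Their proof, which is the only one we know of, follows the weighted-regret approach of \citet{Erez} and uses nine lemmas. It writes the regret as a sum of local regrets weighted by history occupancies, and then carries out two stability analyses. A forward analysis bounds the drift of the occupancies through products of transition kernels. A backward analysis bounds the drift of the $Q$-functions. This leads us to the following question:
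\begin{quote}\centering
\emph{Can layered OOMD be analyzed without tracking the drift of occupancies or of multi-step values?}
\end{quote}

We show that it can. Our results are the following.
\begin{enumerate}
\item In Section~\ref{sec:main}, we reprove Theorem~1 of \citet{YAB}, with the term $144\eta_0^3m^2H^7$ of their constant reduced to $36\eta_0^3m^2$ (Theorem~\ref{thm:main}). The backward analysis disappears because, at every layer but the last, the step size is so small that the trivial bound on the variation of $Q$ suffices. The forward analysis and the weighted-regret bound disappear because we define a potential by a Bellman recursion, which compares consecutive episodes across one transition only. One standard lemma on mirror descent remains, and we prove it.

\item In Section~\ref{sec:disc}, we deduce their full-feedback guarantee for discounted games by their truncation argument (Corollary~\ref{cor:disc}).

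\item In Section~\ref{sec:lower}, which is independent of the above, we give a direct proof of their computational lower bound (Theorem~\ref{thm:lower}).
\end{enumerate}
We do not revisit their extension to partial feedback.

\section{Preliminaries and Notations}

\subsection{Notations}

We write $[q]=\{1,\dots,q\}$, $\Delta(X)$ for the distributions on a finite set $X$, and $\log$ for the natural logarithm. We use Pinsker's inequality, $\KL(p\|q)\ge\frac12\norm{p-q}_1^2$. We also use the bound
\begin{equation}\label{eq:product}
\textstyle\big\|\bigotimes_j p_j-\bigotimes_j q_j\big\|_1\le\sum_j\norm{p_j-q_j}_1
\end{equation}
for product distributions, which follows by replacing one factor at a time.

\subsection{Finite-horizon Markov games}

A game has $m$ players, finite action sets $A_i$ with product $A$, finite state layers $S_1,\dots,S_{H+1}$, and an initial state $s_1$. For $h\in[H]$, it has transitions $P_h:S_h\times A\to\Delta(S_{h+1})$ and costs $\ell^i_h:S_h\times A\to[0,1]$.

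\paragraph{Policies.}
Let $\Hist_h$ be the set of histories $\tau=(s_1,\bm a_1,\dots,\bm a_{h-1},s_h)$. A \emph{general} policy $\mu\in\Pi_i^{\rm gen}$ assigns a distribution $\mu(\tau)\in\Delta(A_i)$ to each nonterminal history. It is \emph{Markov} if $\mu(\tau)$ depends only on $(h,s_h)$. Players randomize independently. The profile $\mu\odot\bm\pi^{-i}$ is $\bm\pi$ with player $i$'s policy replaced by $\mu$, and $V^{i,\bm\pi}(s_1)$ is her expected total cost under $\bm\pi$.

\paragraph{Repeated interaction.}
In episode $t\in[T]$ the players use a product Markov profile $\bm\pi_t$. Its values are given by $V^i_{t,H+1}=0$ and
\[
Q^i_{t,h}(s,a_i)=\E\big[\ell^i_h(s,\bm a)+V^i_{t,h+1}(s')\big],
\qquad
V^i_{t,h}(s)=\inner{Q^i_{t,h}(s,\cdot)}{\pi^i_{t,h}(\cdot\mid s)},
\]
where $\bm a_{-i}\sim\bm\pi^{-i}_{t,h}(\cdot\mid s)$ and $s'\sim P_h(\cdot\mid s,\bm a)$. In particular, $0\le Q^i_{t,h}\le H-h+1$. Under \emph{full feedback}, player $i$ observes $Q^i_{t,1},\dots,Q^i_{t,H}$ after the episode.

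\begin{definition}[Regret and CCE]\label{def:cce}
The regret of player $i$ is
\[
\Reg^{{\rm gen},i}_T:=\sup_{\mu\in\Pi_i^{\rm gen}}\sum_{t=1}^T
\big[V^{i,\bm\pi_t}(s_1)-V^{i,\mu\odot\bm\pi_t^{-i}}(s_1)\big].
\]
The uniform distribution $\widehat\Pi_T$ on $\bm\pi_1,\dots,\bm\pi_T$ is an $\varepsilon$-approximate CCE if $\Reg^{{\rm gen},i}_T\le\varepsilon T$ for all $i$.
\end{definition}

\subsection{Discounted Markov games}

A discounted game has a discount factor $\gamma\in(0,1)$ and a horizon $\bar H\le\infty$. When $\bar H=\infty$, its state set, costs and transitions are the same at all times, while Markov policies may still depend on time. Definition~\ref{def:cce} applies with the expected cost $\E\sum_{h=1}^{\bar H}\gamma^{h-1}\ell^i_h(s_h,\bm a_h)$. The \emph{$L$-step truncation} is the undiscounted game on the first $L$ layers with costs $\gamma^{h-1}\ell^i_h$.

\section{Main Algorithm and Result for Episodic Markov Games}\label{sec:main}

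In this section, we recall the algorithm of \citet{YAB} and state its guarantee. With $\lambda_i=1/|A_i|$, the smoothed-entropy divergence on $\Delta(A_i)$ and its mirror step are
\[
D_i(x,y):=\sum_{a\in A_i}(x(a)+\lambda_i)\log\frac{x(a)+\lambda_i}{y(a)+\lambda_i},
\qquad
\Prox_i(y,g):=\argmin_{x\in\Delta(A_i)}\{\inner gx+D_i(x,y)\}.
\]

\begin{algorithm}[H]
\caption{Layered OOMD \citep{YAB}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of episodes $T$, base step size $\eta_0>0$.
\State For all $i,h,s$, let $\eta_h=\eta_0T^{-\frac{3(H-h)+1}{3H+1}}$, let $\widetilde x^{i,s}_{0,h}$ be uniform, and let $Q^i_{0,h}=0$.
\For{$t=1,\dots,T$}
\State For all $i,h,s$, set $\pi^i_{t,h}(\cdot\mid s)=x^{i,s}_{t,h}:=\Prox_i\big(\widetilde x^{i,s}_{t-1,h},\,\eta_hQ^i_{t-1,h}(s,\cdot)\big)$.
\State Play $\bm\pi_t$ and receive full feedback.
\State For all $i,h,s$, set $\widetilde x^{i,s}_{t,h}:=\Prox_i\big(\widetilde x^{i,s}_{t-1,h},\,\eta_hQ^i_{t,h}(s,\cdot)\big)$.
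\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\eta_0>0$. If every player follows Algorithm~\ref{alg}, then $\Reg^{{\rm gen},i}_T\le C_i\,T^{1-3/(3H+1)}$ for each $i\in[m]$, where
\[
C_i:=\frac{2H\log(|A_i|+1)}{\eta_0}+12mH^3\log(|A_i|+1)+\eta_0H^3+36\eta_0^3m^2 .
\]
Hence, with $C_*:=\max_iC_i$, the distribution $\widehat\Pi_T$ is an $\varepsilon$-approximate CCE against all history-dependent deviations whenever $T\ge(C_*/\varepsilon)^{(3H+1)/3}$.
\end{theorem}

The constant $C_*^{\rm SE}$ of \citet[Theorem~1]{YAB} has the same first three terms, and its fourth term is $144\eta_0^3m^2H^7$. Thus $C_*\le C_*^{\rm SE}$, and their statement is the case $T=\lceil(C_*^{\rm SE}/\varepsilon)^{(3H+1)/3}\rceil$.

\begin{proof}[Proof Outline]
The complete proof is in Appendix~\ref{app:proof}. Let $\theta=T^{-3/(3H+1)}$. This is both the target average regret and the ratio $\eta_h/\eta_{h+1}$. The potential of a deviation is its expected total cost when layer $h$ charges $1/\eta_h$ times its divergence from the learner's iterate.

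The regret of an episode is at most the decrease of the potential, plus two errors per layer. The first arises because the opponents move by $O(\eta_h)$ at layer $h$. The potential of the remaining game is $O(1/\eta_{h+1})$, so this error is $O(\theta)$. The second is $\eta_h\|Q^i_{t,h}-Q^i_{t-1,h}\|_\infty^2$. For $h<H$ it is $O(\theta)$ simply because $\eta_h\le\eta_0\theta$. For $h=H$, the $Q$-function is a one-step expected cost, so after the first episode this error is $O(\eta_H^3)=O(\theta)$. Summing over episodes gives the theorem.
\end{proof}

\section{Approximating Equilibria in Discounted Markov Games}\label{sec:disc}

We next recover Corollary~1 of \citet{YAB}. Write $C_*(L)$ for the constant $C_*$ at horizon $L$.

\begin{corollary}\label{cor:disc}
For $\varepsilon\in(0,1]$, let
\[
L=\min\left\{\bar H,\left\lceil\frac{\log(2/((1-\gamma)\varepsilon))}{\log(1/\gamma)}\right\rceil\right\},
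\qquad
T\ge\left(\frac{2C_*(L)}{\varepsilon}\right)^{(3L+1)/3}.
\]
Run Algorithm~\ref{alg} on the $L$-step truncation, and extend each profile by uniform play after layer $L$. The uniform distribution on the extended profiles is an $\varepsilon$-approximate CCE of the discounted game. For fixed $\gamma$ and $\eta_0$, it suffices to take $T=(2m\max_i\log(|A_i|+1)/\varepsilon)^{O(L)}$, where $L=O(\log(2/\varepsilon))$.
\end{corollary}

\begin{proof}
The first $L$ decision rules of a deviation form a deviation in the truncation, where the average gain is at most $\varepsilon/2$ by Theorem~\ref{thm:main}. Under every profile, the later layers, if any, contribute a cost between $0$ and $\gamma^L/(1-\gamma)\le\varepsilon/2$. The last claim follows from the formula for $C_i$.
\end{proof}

\section{Computational Lower Bound for Discounted Markov Games}\label{sec:lower}

In this section, we reprove the hardness result of \citet[Theorem~5]{YAB}, using a smaller family of instances than theirs. As in their paper, the \emph{size} of a game is the largest of its number of states, its numbers of actions, the bit lengths of its numerical entries, and its horizon if finite. Output policies are given by explicit rational probabilities. The hypothesis ``$\mathsf{ETH}$ for $\mathsf{PPAD}$'' says that $\mathsf{EndOfALine}$ requires exponential time, and we use it only through the following result.

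\begin{theorem}[\citealp{Rubinstein}]\label{thm:rub}
Under $\mathsf{ETH}$ for $\mathsf{PPAD}$, for some constant $\varepsilon_\star>0$, finding an $\varepsilon_\star$-approximate Nash equilibrium of an $n\times n$ bimatrix game with entries in $[0,1]$ takes time $n^{\log^{1-o(1)}n}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume $\mathsf{ETH}$ for $\mathsf{PPAD}$. For every rational $\gamma\in(0,1)$ and every $C>0$, there is $K$ such that the following task has no polynomial-time algorithm: given a two-player $\gamma$-discounted game of size $N$, output at most $\lceil N^C\rceil$ product Markov profiles whose uniform distribution is an $N^{-K}$-approximate CCE. This holds for infinite and for finite horizons.
\end{theorem}

The idea of best-responding to a Bayesian prediction of the opponent is due to \citet{FGK}. We apply it to a plain repeated game, in place of citing their extraction lemma. Rounding the entries first removes any need to inspect Rubinstein's construction.

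\begin{proof}
Enlarging $C$ makes the task easier, so let $C$ be an integer. Fix an integer $k\ge2/\varepsilon_\star$, and put $c=32Ck^2$ and $K=\lceil2c\log_2(1/\gamma)\rceil$. Given an $n\times n$ game, round its losses down to multiples of $1/k$, obtaining $(M^1,M^2)$. This changes the gain from any deviation by at most $1/k$. By Theorem~\ref{thm:rub}, it therefore suffices to turn a solution of the task into a $(1/k)$-approximate Nash equilibrium of $(M^1,M^2)$ in polynomial time.

Let $H=c\lceil\log_2n\rceil$. Take states $1,\dots,H+1$, starting at $1$. State $h\le H$ has costs $\gamma^{H-h}M^i(a,b)$ and always leads to $h+1$. State $H+1$ is absorbing and free of cost, or terminal in the finite-horizon case. The discounted cost of player $i$ is then $\gamma^{H-1}\sum_{h\le H}M^i(a_h,b_h)$. All bit lengths are $O(\log n)$, so $N=n$ for large $n$. Also $n^{-K}\le\gamma^{H-1}$, since $H\le2c\log_2n$. Hence a solution is a list of $T\le n^C$ profiles against whose uniform mixture no deviation lowers $\E\sum_{h\le H}M^i(a_h,b_h)$ by more than $1$.

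Let $(x_{t,h},y_{t,h})$ be the mixed actions of profile $t$ at time $h$, and let $\Gap_i(t,h)$ be player $i$'s best-response gain at this pair in $(M^1,M^2)$. Draw $t$ uniformly from $[T]$. Given $t$, the actions $b_h\sim y_{t,h}$ are independent, whatever player~1 does. Let $\widehat y_h$ be the law of $b_h$ given $b_{<h}$, and let player~1 deviate to a best response $\widehat a_h$ to $\widehat y_h$. Then
\[
M^1(\widehat a_h,y_{t,h})\le\min_aM^1(a,y_{t,h})+\norm{y_{t,h}-\widehat y_h}_1 .
\]
By Pinsker's inequality and the chain rule for mutual information,
\[
\frac12\sum_{h\le H}\E\norm{y_{t,h}-\widehat y_h}_1^2
\le\sum_{h\le H}\E\KL(y_{t,h}\|\widehat y_h)
=\sum_{h\le H}I(t;b_h\mid b_{<h})\le\log T .
\]
The deviation gains at most $1$, so Cauchy--Schwarz gives
\[
\frac1H\sum_{h\le H}\E\Gap_1(t,h)\le\frac1H+\sqrt{\frac{2\log T}{H}}\le\frac1{4k}+\frac1{4k}.
\]
The same bound holds for player~2. Some pair $(t,h)$ thus has $\Gap_1(t,h)+\Gap_2(t,h)\le1/k$, and we find one by checking all $TH$ pairs.
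\end{proof}

\section{Conclusion}

We have shown that the regret bound for layered OOMD follows from a comparison of adjacent layers, together with a normal-form estimate at the last layer. Since that is the only place where optimism is exploited, it would be interesting to know how far faster normal-form dynamics at the last layer can improve the exponent.

\appendix

\section{Related Work}

In normal-form games, the analysis of optimistic mirror descent that we use is that of \citet{RS}, and it rests on the three-point inequality of \citet{CT}. \citet{SALS} combined optimism with the slow movement of the opponents to obtain $O(T^{1/4})$ regret in self-play. Lemma~\ref{lem:oomd} and our estimate at the last layer are instances of these arguments.

In single-agent policy optimization, the divergence between policies averaged along a comparator's trajectories is a familiar tool \citep{NJG,AKLM}. Our potential is a version of it with layer-dependent scaling and changing transitions. Identity~\eqref{eq:bellman} below is the one-step identity behind the performance difference lemma of \citet{KL02}.

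In Markov games, \citet{Erez} connected regret to the path length of the opponents' policies. The algorithm, the schedule, and the insight that slow early layers stabilize fast later ones belong to \citet{YAB}. \citet{Brown} used backward induction over local learners in a different algorithm, whose output is not the empirical distribution of play. On the side of hardness, \citet{AKSZ} combined the method of \citet{FGK} with Theorem~\ref{thm:rub} for extensive-form games.

\section{Convergence Analysis of Algorithm~\ref{alg}}\label{app:proof}

\subsection{Properties of OOMD with smoothed entropy}

If $\bar x$ is uniform on $A_i$, then $D_i(x,y)=2\KL\big(\frac{x+\bar x}2\big\|\frac{y+\bar x}2\big)$, and each likelihood ratio here is at most $|A_i|+1$. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:D}
\tfrac14\norm{x-y}_1^2\le D_i(x,y)\le B_i:=2\log(|A_i|+1).
\end{equation}

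\begin{lemma}\label{lem:oomd}
Let $\eta>0$, $\widetilde x_0\in\Delta(A_i)$ and $g_0,g_1,\ldots\in[0,R]^{A_i}$. Define $x_t=\Prox_i(\widetilde x_{t-1},\eta g_{t-1})$ and $\widetilde x_t=\Prox_i(\widetilde x_{t-1},\eta g_t)$. Then, for all $t\ge1$ and $u\in\Delta(A_i)$,
\begin{align}
\norm{x_{t+1}-x_t}_1&\le6\eta R,\label{eq:move}\\
\inner{g_t}{x_t-u}&\le\frac{D_i(u,\widetilde x_{t-1})-D_i(u,\widetilde x_t)}{\eta}+\eta\norm{g_t-g_{t-1}}_\infty^2.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
For $z=\Prox_i(y,\eta g)$, first-order optimality reads
\begin{equation}\label{eq:three}
\eta\inner g{z-u}\le\sum_a(u(a)-z(a))\log\frac{z(a)+\lambda_i}{y(a)+\lambda_i}
=D_i(u,y)-D_i(u,z)-D_i(z,y).
\end{equation}
Taking $u=y$ and using \eqref{eq:D} gives $\frac12\norm{z-y}_1^2\le\eta\norm g_\infty\norm{z-y}_1$. So each mirror step has length at most $2\eta R$. Consecutive points in the list $x_t,\widetilde x_{t-1},\widetilde x_t,x_{t+1}$ are one step apart, which proves \eqref{eq:move}.

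Now apply \eqref{eq:three} to $z=\widetilde x_t$ with comparator $u$, and to $z=x_t$ with comparator $\widetilde x_t$. Adding the two inequalities and dropping $-D_i(x_t,\widetilde x_{t-1})$, we get
\[
\eta\inner{g_t}{x_t-u}\le D_i(u,\widetilde x_{t-1})-D_i(u,\widetilde x_t)
+\eta\inner{g_t-g_{t-1}}{x_t-\widetilde x_t}-D_i(\widetilde x_t,x_t).
\]
By \eqref{eq:D} and the inequality $pq-q^2/4\le p^2$, the last two terms sum to at most $\eta^2\norm{g_t-g_{t-1}}_\infty^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a player $i$ and a deviation $\mu\in\Pi_i^{\rm gen}$, and omit the index $i$ from $Q,V,x,\widetilde x,D,B$. Let $\bm\pi_{T+1}$ be the profile that the algorithm would choose next, with the same step sizes. With $\theta:=T^{-3/(3H+1)}\le1$, the schedule satisfies
\begin{equation}\label{eq:sched}
\eta_h=\theta\eta_{h+1}\le\eta_0\theta\quad(1\le h<H),\qquad
\eta_H^3=\eta_0^3\theta,\qquad
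\eta_0/\eta_1=\theta T\ge1 .
\end{equation}
Applying \eqref{eq:move} to each opponent and then using \eqref{eq:product}, we have, for $t\in[T]$ and $s\in S_h$,
\begin{equation}\label{eq:opp}
\big\|\bm\pi^{-i}_{t+1,h}(\cdot\mid s)-\bm\pi^{-i}_{t,h}(\cdot\mid s)\big\|_1\le6m(H-h+1)\eta_h .
\end{equation}

\paragraph{The potential.}
Throughout, $\tau\in\Hist_h$ is a history with last state $s$, and $h\le H$. For a function $f$ on $\Hist_{h+1}$, let $\Pt_tf(\tau):=\E f(\tau,\bm a,s')$ be its mean after one step of $\mu\odot\bm\pi_t^{-i}$. That is, $a_i\sim\mu(\tau)$, $\bm a_{-i}\sim\bm\pi^{-i}_{t,h}(\cdot\mid s)$ and $s'\sim P_h(\cdot\mid s,\bm a)$.

Let $W_t(\tau)$ be the expected cost from $\tau$ onward under $\mu\odot\bm\pi_t^{-i}$, and let $r_t(\tau):=V_{t,h}(s)-W_t(\tau)$, with $r_t=0$ on $\Hist_{H+1}$. Our goal is to bound $\sum_tr_t(s_1)$. The quantities $\inner{Q_{t,h}(s,\cdot)}{\mu(\tau)}$ and $W_t(\tau)$ have the same immediate cost and differ only in their continuations. Therefore
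\begin{equation}\label{eq:bellman}
r_t(\tau)=\inner{Q_{t,h}(s,\cdot)}{x^s_{t,h}-\mu(\tau)}+\Pt_tr_t(\tau).
\end{equation}
For $t\in[T+1]$, define a potential by a recursion of the same form, with $\Phi_t=0$ on $\Hist_{H+1}$ and
\begin{equation}\label{eq:phi}
\Phi_t(\tau):=\frac{D(\mu(\tau),\widetilde x^s_{t-1,h})}{\eta_h}+\Pt_t\Phi_t(\tau).
\end{equation}
The step sizes are nondecreasing in $h$, so \eqref{eq:D} gives $0\le\Phi_t\le HB/\eta_h$ on $\Hist_h$.

\paragraph{The recursion.}
Let $e_t:=r_t+\Phi_{t+1}-\Phi_t$ be the regret in excess of the decrease of the potential, and let $v_{t,h}:=\max_{s,a}|Q_{t,h}(s,a)-Q_{t-1,h}(s,a)|$. Substituting \eqref{eq:bellman} and \eqref{eq:phi}, and applying \eqref{eq:step} with $u=\mu(\tau)$, we obtain
\[
e_t(\tau)\le\eta_hv_{t,h}^2+\Pt_te_t(\tau)+(\Pt_{t+1}-\Pt_t)\Phi_{t+1}(\tau).
\]
The last term is zero if $h=H$. If $h<H$, the two expectations in it differ only in the law of $\bm a_{-i}$. By \eqref{eq:opp} and \eqref{eq:sched}, it is then at most
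\[
6mH\eta_h\cdot\frac{HB}{\eta_{h+1}}=6mH^2B\theta .
\]
Thus $\max_{\Hist_h}e_t\le\max_{\Hist_{h+1}}e_t+\eta_hv_{t,h}^2+6mH^2B\theta$, while $e_t=0$ on $\Hist_{H+1}$. Sum this over $h$ and then over $t$. The potential telescopes to $\Phi_1(s_1)-\Phi_{T+1}(s_1)\le HB/\eta_1$, so
\begin{equation}\label{eq:total}
\sum_{t=1}^Tr_t(s_1)\le\Big(\frac{HB}{\eta_0}+6mH^3B\Big)\theta T+\sum_{h=1}^H\sum_{t=1}^T\eta_hv_{t,h}^2 .
\end{equation}

\paragraph{The prediction errors.}
For $h<H$, the trivial bound $v_{t,h}\le H$ and \eqref{eq:sched} give
\[
\sum_t\eta_hv_{t,h}^2\le\eta_0H^2\theta T .
\]
At the last layer, $Q_{t,H}(s,a)$ is the mean of a fixed $[0,1]$-valued function under $\bm\pi^{-i}_{t,H}(\cdot\mid s)$. Hence $v_{1,H}\le1$, and \eqref{eq:opp} gives $v_{t,H}\le6m\eta_H$ for $t\ge2$. By \eqref{eq:sched},
\[
\sum_t\eta_Hv_{t,H}^2\le\eta_H+36m^2\eta_H^3T\le(\eta_0+36\eta_0^3m^2)\,\theta T .
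\]
The double sum in \eqref{eq:total} is therefore at most $(\eta_0H^3+36\eta_0^3m^2)\theta T$. Since $B=2\log(|A_i|+1)$ and $\mu$ was arbitrary, $\Reg^{{\rm gen},i}_T\le C_i\theta T$. Finally, $T\ge(C_*/\varepsilon)^{(3H+1)/3}$ is equivalent to $C_*\theta\le\varepsilon$. \qed

\end{document}
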